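\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower and upper complexity bounds for a class of equilibrium problems
with two Lipschitz-type constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article studies equilibrium problems whose bifunction $f$ is convex in its
second variable, satisfies Mastroeni's Lipschitz-type condition with constants
$c_1,c_2$, and is strongly pseudomonotone with modulus $\gamma$ with respect to
the solution. We show that Hieu's inertial regularized algorithm converges
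without the restriction $\gamma>c_2$, and that
$O\big((1+(c_1+\sqrt{c_1c_2})/\gamma)\ln(1/\varepsilon)\big)$ extragradient
steps give relative accuracy $\varepsilon\le1/2$. The main result is a lower
bound. For large $c_1/\gamma$ and in high dimension, every deterministic or
randomized method needs
$\Omega\big(\frac{c_1/\gamma}{\ln(c_1/\gamma)}\ln(1/\varepsilon)\big)$ queries,
even if $c_2=0$ and each query returns the whole function $f(x,\cdot)$. For
ill-conditioned problems, the upper bound is therefore optimal among
deterministic methods up to one logarithmic factor. The term $c_1/\gamma$ can be
dropped from the upper bound if $f$ is monotone or smooth. Strong
pseudomonotonicity on the whole feasible set is not enough for this: under that
assumption, halving the error needs $\Omega((c_1/\gamma)^{1/3})$ queries when
$c_1/\gamma$ is large and $c_1c_2\ge2\gamma^2$. The exact order in this last
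class remains open when $c_1$ is much larger than $c_2$.
\end{abstract}

\section{Introduction}\label{intro}

The equilibrium problem (EP) \cite{BO} gives one language for optimization
problems, variational inequalities and Nash games. Many methods for it rest on
the auxiliary problem principle: the first argument of the bifunction $f$ is
frozen, and a regularization of the convex function $f(x,\cdot)$ is minimized.
Their analysis usually assumes the condition of Mastroeni \cite{Mas},
\[
f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2. \tag{MLC}
\]

The extragradient method \cite{FA,QMN} solves two such subproblems per
iteration, with a stepsize below $1/(2\max\{c_1,c_2\})$. Golden ratio methods
solve only one, see \cite{HGR,HSM}. If $f$ is strongly pseudomonotone with
modulus $\gamma$, methods of this kind converge linearly. As far as we know, the
best number of steps that the existing analyses give for relative accuracy
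$\varepsilon$ is $O((1+\max\{c_1,c_2\}/\gamma)\ln(1/\varepsilon))$.

The simplest method of the family is the regularized algorithm \cite{MQ}, which
Hieu \cite{Hieu} combined with an inertial term. He proved strong and linear
convergence when the error term in (MLC) is replaced by $L\|x-y\|\|y-z\|$. For
(MLC) itself, his analysis needs $\gamma>c_2$, as does that of \cite{MQ}; see
\cite[Remarks 4 and 7]{Hieu}. In that range it leads, without inertia, to a
number of steps governed by $c_1/(\gamma-c_2)$. Two questions arise. Is the
restriction $\gamma>c_2$ necessary? And how much can be gained by inertia, or by
any other use of the subproblems?

The available lower bounds do not answer the second question. Bilinear saddle
point problems \cite{ZHZ} give the order
$(\sqrt{c_1c_2}/\gamma)\ln(1/\varepsilon)$, which says nothing when $c_2$ is
small. The recent bound for nonlinear coupling \cite{NL}, which matches
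\cite{WL} up to logarithmic factors, also concerns monotone problems, and it
counts gradients rather than subproblems. There is even a reason to expect
acceleration. If $c_2=0$ and $x^*$ is the solution, then $\phi=-f(\cdot,x^*)$
satisfies
\[
\phi(y)\le\phi(x)+f(x,y)+c_1\|x-y\|^2,\qquad \phi(x)+f(x,x^*)=\phi(x^*).
\]
These relations resemble smoothness and star-convexity, under which minimization
can be accelerated \cite{HSS}. They suggest the order $\sqrt{c_1/\gamma}$.

In this paper, we show that the two constants play different roles. We work
mainly under the inequality $f(x,x^*)\le-\gamma\|x-x^*\|^2$, which is all that
the convergence proofs in \cite{Hieu} use of strong pseudomonotonicity. A large
$c_2$ can always be traded against $c_1$. This removes the restriction
$\gamma>c_2$, and it replaces $\max\{c_1,c_2\}$ by $\max\{c_1,\sqrt{c_1c_2}\}$
in the extragradient bound. The opposite trade is impossible. Our main theorem
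gives bifunctions with $c_2=0$ on which no method improves the order
$c_1/\gamma$ by more than a factor $O(\ln(c_1/\gamma))$. Hence, for
$c_2\le\gamma$ and large $c_1/\gamma$, the regularized algorithm without inertia
is optimal in this class up to that factor. We also treat two smaller classes.
For monotone or smooth bifunctions, $\sqrt{c_1c_2}/\gamma$ alone controls the
upper bound. For bifunctions that are strongly pseudomonotone on the whole
feasible set, no bound in terms of this quantity alone exists, although we do
not determine the exact order there.

Sect.~\ref{pre} fixes the assumptions and the model of computation.
Sects.~\ref{ira} and \ref{egm} contain the upper bounds. The main lower bound is
proved in Sect.~\ref{low}. Sect.~\ref{full} deals with strong pseudomonotonicity
on the whole feasible set and collects the resulting complexity estimates.

\section{Preliminaries}\label{pre}

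Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric
projection $P_C$, and let $f:H\times C\to\R$. We consider the problem
\[
\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C.
\tag{EP}
\]
The bifunction is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for $x,y\in C$. It is
\emph{strongly pseudomonotone on $C$} with modulus $\gamma$ if $f(x,y)\ge0$
implies $f(y,x)\le-\gamma\|x-y\|^2$ for $x,y\in C$. We write
$[t]_+=\max\{t,0\}$. Given $\gamma>0$, $c_1>0$ and $c_2\ge0$, we use the
following conditions.

\begin{itemize}
\item[(A1)] $f(x,x)=0$ for $x\in C$.
\item[(A2)] $f$ is strongly pseudomonotone on $C$ with modulus $\gamma$, and
(EP) has a solution $x^*$.
\item[(A2w)] There is $x^*\in C$ with $f(x,x^*)\le-\gamma\|x-x^*\|^2$ for all
$x\in C$.
\item[(A3)] (MLC) holds for all $x\in H$ and $y,z\in C$.
\item[(A4)] Each $f(x,\cdot)$ is convex and lower semicontinuous, and each
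$f(\cdot,y)$ is continuous on the segments of $C$.
\end{itemize}

\begin{remark}\label{rem1}
Condition (A2) implies (A2w), which is strong pseudomonotonicity with respect to
the solution. Under (A1), (A2w) and (A4), the point $x^*$ is indeed the unique
solution. For $y\in C$ and $x_t=x^*+t(y-x^*)$ with $0<t\le1$, convexity gives
$0\le tf(x_t,y)+(1-t)f(x_t,x^*)\le tf(x_t,y)$. Dividing by $t$ and letting
$t\to0$ yields $f(x^*,y)\ge0$. Any solution $x$ satisfies
$0\le f(x,x^*)\le-\gamma\|x-x^*\|^2$.
\end{remark}

\begin{remark}\label{rem2}
A bifunction that satisfies these conditions on $C\times C$ extends to
$H\times C$ by $f(x,y):=f(P_Cx,y)$. The constants do not change, because
$\|P_Cx-y\|\le\|x-y\|$ for $y\in C$. We always extend our examples in this way.
\end{remark}

For a convex lower semicontinuous $h:C\to\R$ and $\lambda>0$, let
$\prox_{\lambda h}(x)$ be the minimizer of $\lambda h+\frac12\|\cdot-x\|^2$ on
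$C$. The point $y=\prox_{\lambda h}(x)$ satisfies (see \cite{BC})
\begin{equation}\label{prox}
\ip{x-y}{z-y}\le\lambda\,(h(z)-h(y)),\qquad z\in C.
\end{equation}

A \emph{method} is given $H$, $C$, a point $x_0\in C$ and the constants. It
makes $n$ adaptive \emph{queries} and then outputs a point $\hat x\in C$. A
query is a point $x\in H$, and the answer is the whole function $f(x,\cdot)$ on
$C$. All other computation is free. Thus one query pays for any number of
subproblems with the same first argument.

The next lemma is a coordinate version of a standard argument for lower bounds,
see \cite{NY,WS,CDHS}.

\begin{lemma}\label{hide}
Let $n<T$ be positive integers, let $B,\tau>0$, and let $d\ge T+2T^2B^2/\tau^2$.
Suppose that $\|x\|\le B$ on $C\subset\R^d$. For each injection
$\sigma:\{1,\dots,T\}\to\{1,\dots,d\}$, let $f_\sigma$ be a bifunction on
$C\times C$, extended as in Remark~\ref{rem2}. Assume that
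\begin{itemize}
\item[\rm(H)] if $x\in C$, $x_{\sigma(i)}\le\tau$ and $\sigma'=\sigma$ on
$\{1,\dots,i\}$, then $f_{\sigma'}(x,\cdot)=f_\sigma(x,\cdot)$.
\end{itemize}
Then, for every randomized method with $n$ queries, there is $\sigma$ such that
its output on $f_\sigma$ satisfies, with probability at least $1/2$,
$\hat x_{\sigma(j)}\le\tau$ for all $n<j\le T$.
\end{lemma}

\begin{proof}
We may assume that the queries $x^1,\dots,x^n$ lie in $C$. Put $x^{n+1}=\hat x$.
Fix the random choices of the method and draw $\sigma$ uniformly. Let $E_m$ be
the event that $x^l_{\sigma(l)}\le\tau$ for all $l<m$. By (H) and induction, the
values $\sigma(1),\dots,\sigma(m-1)$ determine whether $E_m$ holds. If it holds,
they also determine the first $m-1$ answers and hence $x^m$.

Given these values, each $\sigma(j)$ with $j\ge m$ is uniform on at least $d-T$
indices. At most $B^2/\tau^2$ coordinates of $x^m$ exceed $\tau$. So the event
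$E_m\cap\{x^m_{\sigma(j)}>\tau\}$ has probability at most $1/(2T^2)$. With
probability at least $1/2$, none of these events occurs for $m\le n+1$ and
$m\le j\le T$. Then all $E_m$ hold and $\hat x$ has the required property.
Averaging over the random choices gives a fixed $\sigma$.
\end{proof}

\section{Inertial regularized algorithm without the condition
$\gamma>c_2$}\label{ira}

This section concerns the following algorithm from \cite{Hieu}. It uses one
query per iteration.

\begin{algorithm}[Inertial regularized algorithm]\label{alg1}\leavevmode\\
\textbf{Initialization:} Take $x_0,x_1\in C$, stepsizes $\lambda_n>0$ and
parameters $\theta_n\in[0,1]$.\\
\textbf{Iterative steps:} For $n\ge1$, compute
\[
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad
x_{n+1}=\prox_{\lambda_nf(w_n,\cdot)}(w_n).
\]
\end{algorithm}

At a proximal point, the pair $(c_1,c_2)$ can be replaced by $(c_1/t,tc_2)$ for
any $t\le1$. The proof uses the classical device of testing on a shortened
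segment.

\begin{lemma}\label{trade}
Assume {\rm(A1), (A3)} and {\rm(A4)}. Let $x\in H$, $\lambda>0$ and
$y=\prox_{\lambda f(x,\cdot)}(x)$. Then, for all $z\in C$ and $t\in(0,1]$,
\begin{equation}\label{key}
\ip{x-y}{z-y}\le\lambda\Big(f(y,z)+\frac{c_1}{t}\|x-y\|^2+tc_2\|y-z\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $z_t=y+t(z-y)$. By \eqref{prox} and (MLC),
\[
t\ip{x-y}{z-y}\le\lambda(f(x,z_t)-f(x,y))
\le\lambda\big(f(y,z_t)+c_1\|x-y\|^2+t^2c_2\|y-z\|^2\big).
\]
Convexity gives $f(y,z_t)\le tf(y,z)$. Divide by $t$.
\end{proof}

\begin{theorem}\label{th1}
Assume {\rm(A1), (A2w), (A3)} and {\rm(A4)}, and put
$\bar c=c_1(1+2c_2/\gamma)$. Let $\{x_n\}$ be generated by
Algorithm~\ref{alg1}.
\begin{itemize}
\item[\rm(i)] If $\lambda_n\to0$, $\sum\lambda_n=\infty$, and $\{\theta_n\}$ is
non-decreasing with $\theta_n\le\theta_*<1/3$, then $x_n\to x^*$ strongly.
\item[\rm(ii)] If $\theta_n=0$ and $\lambda_n=1/(2\bar c)$, then
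$\big(1+\frac{\gamma}{2\bar c}\big)\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2$ for
$n\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply \eqref{key} with $x=w_n$, $z=x^*$ and $t=\gamma/(\gamma+2c_2)$. Since
$tc_2\le\gamma/2$, condition (A2w) gives
\begin{equation}\label{one}
(1+\gamma\lambda_n)\|x_{n+1}-x^*\|^2
\le\|w_n-x^*\|^2-(1-2\bar c\lambda_n)\|x_{n+1}-w_n\|^2.
\end{equation}
This proves (ii).

For (i), we use the energy of \cite{AA,Hieu}. Put $d_n=\|x_n-x^*\|^2$,
$v_n=\|x_n-x_{n-1}\|^2$ and $E_n=d_n-\theta_nd_{n-1}+2\theta_nv_n$. From
$d_{n-1}\le2d_n+2v_n$ we get $d_n/3\le E_n\le d_n+v_n$. Choose $\nu<1$ with
$\delta:=\nu(1-\theta_*)-2\theta_*>0$. For large $n$, we have
$1-2\bar c\lambda_n\ge\nu$ and $\gamma\lambda_n\le\delta$. Insert
\begin{align*}
\|w_n-x^*\|^2&=(1+\theta_n)d_n-\theta_nd_{n-1}+\theta_n(1+\theta_n)v_n,\\
\|x_{n+1}-w_n\|^2&\ge(1-\theta_n)(v_{n+1}-\theta_nv_n)
\end{align*}
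into \eqref{one}. As $\theta_n\le\theta_{n+1}\le\theta_*$, we obtain for large
$n$
\[
E_{n+1}\le E_n-\gamma\lambda_nd_{n+1}-\delta v_{n+1}
\le E_n-\gamma\lambda_nE_{n+1}.
\]
Since $\prod(1+\gamma\lambda_n)=\infty$, it follows that $E_n\to0$, and so
$d_n\to0$.
\end{proof}

\section{Extragradient algorithm with larger stepsizes}\label{egm}

We next consider the method of \cite{FA,QMN}, which uses two queries per
iteration.

\begin{algorithm}[Extragradient algorithm]\label{alg2}\leavevmode\\
\textbf{Initialization:} Take $x_0\in C$ and $\lambda>0$.\\
\textbf{Iterative steps:} For $n\ge0$, compute
\[
y_n=\prox_{\lambda f(x_n,\cdot)}(x_n),\qquad
x_{n+1}=\prox_{\lambda f(y_n,\cdot)}(x_n).
\]
\end{algorithm}

Lemma~\ref{trade} balances the two constants when $c_1\le c_2$. When $c_1>c_2$,
they can be balanced under the following additional condition. Its second
alternative is what we mean by a \emph{smooth} bifunction.

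\begin{itemize}
\item[(R)] Either $f$ is monotone, or each $f(x,\cdot)$, $x\in C$, is the
restriction of a differentiable function and the gradient $\nabla_2f$ is
continuous on $C\times C$.
\end{itemize}

\begin{lemma}\label{reg}
Assume {\rm(A1), (A3), (A4), (R)} and $c_1\ge c_2$. Then {\rm(MLC)} holds for
$x,y,z\in C$ with the constants $10\sqrt{c_1c_2}$ and $4\sqrt{c_1c_2}$.
\end{lemma}

\begin{proof}
Put $S(u,v)=f(u,v)+f(v,u)$. We claim that $S(u,v)\le2c_1\|u-v\|^2$ on $C$. This
is clear if $f$ is monotone, so suppose that $f$ is smooth. For the midpoint $w$
of $u$ and $v$, (MLC) gives $S(u,v)\le S(u,w)+S(w,v)+c_1\|u-v\|^2$. After $k$
bisections, $S(u,v)$ is thus at most $2c_1\|u-v\|^2$ plus the sum of $S$ over
the $2^k$ pieces. On a piece $[p,q]$, convexity gives
$S(p,q)\le\|\nabla_2f(p,q)-\nabla_2f(q,p)\|\,\|p-q\|$. The gradient is uniformly
continuous on $[u,v]\times[u,v]$, so the sum of these bounds tends to zero. The
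claim follows.

Now let $r=\|x-y\|$, $s=\|y-z\|$ and $u_i=x+\frac im(y-x)$ for an integer
$m\ge1$. By (MLC),
\begin{align*}
f(u_{i-1},z)-f(u_i,z)&\le f(u_{i-1},u_i)+c_1r^2/m^2+c_2(r+s)^2,\\
f(u_i,y)-f(u_{i-1},y)&\le f(u_i,u_{i-1})+c_1r^2/m^2+c_2r^2.
\end{align*}
Adding these inequalities for $1\le i\le m$ and using the claim, we get
\[
f(x,z)-f(y,z)-f(x,y)\le4c_1r^2/m+mc_2(3r^2+2s^2).
\]
Take $m=\lceil\sqrt{c_1/c_2}\,\rceil$ if $c_2>0$, and let $m\to\infty$ if
$c_2=0$.
\end{proof}

\begin{theorem}\label{th2}
Assume {\rm(A1), (A2w), (A3)} and {\rm(A4)}, and let $M>0$. Suppose that
$M\ge\max\{c_1,\sqrt{c_1c_2}\}$, or that {\rm(R)} holds and
$M\ge10\sqrt{c_1c_2}$. Then Algorithm~\ref{alg2} with $\lambda=1/(4M)$ satisfies
\[
\Big(1+\frac{\gamma}{2\gamma+2M}\Big)\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
If $c_1\le c_2$, use Lemma~\ref{trade} with $t=\sqrt{c_1/c_2}$. Otherwise use it
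with $t=1$, taking the constants of Lemma~\ref{reg} under the second hypothesis;
this is allowed because $x_n\in C$. In every case,
\[
\ip{x_n-y_n}{x_{n+1}-y_n}\le\lambda f(y_n,x_{n+1})
+\tfrac14\|x_n-y_n\|^2+\tfrac14\|y_n-x_{n+1}\|^2 .
\]
By \eqref{prox},
$\ip{x_n-x_{n+1}}{x^*-x_{n+1}}\le\lambda(f(y_n,x^*)-f(y_n,x_{n+1}))$. Add the
two inequalities, expand the inner products and use (A2w). This gives
\[
\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-Q_n,\qquad
Q_n=\tfrac12\|x_{n+1}-y_n\|^2+\tfrac{\gamma}{2M}\|y_n-x^*\|^2 .
\]
The triangle and Cauchy--Schwarz inequalities give
$\|x_{n+1}-x^*\|^2\le(2+2M/\gamma)Q_n$, and the result follows.
\end{proof}

\section{Lower bound with respect to the first constant}\label{low}

This section constructs hard problems with $c_2=0$. The solution will have the
values $a_1,\dots,a_T$ in $T$ unknown coordinates, and each query will reveal at
most one more of these coordinates. We first work with the vector of residuals
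in these $T$ coordinates.

Fix integers $N\ge3$ and $T\ge1$, and put
\[
\rho=1-\frac1N,\qquad a_j=\rho^{j-1},\qquad
\Omega=\prod_{j=1}^T[-N,a_j],\qquad c=400N\ln N.
\]
For $k\ge1$, let
\[
g(k)=2N\Big(2-\min\Big\{1,\frac{\ln k}{\ln N}\Big\}\Big).
\]
This function is non-increasing and takes values in $[2N,4N]$. For
$u\in\R^T_+$, define
\[
k_m(u)=\frac{u_1^2+\dots+u_m^2}{u_m^2},\qquad
\varphi_m(u)=\sum_{j<m}a_ju_j+a_mu_m\,g(k_m(u)),\qquad
\varphi(u)=\max_{m\le T}\varphi_m(u),
\]
where the last term of $\varphi_m$ is zero if $u_m=0$. For general $u\in\R^T$,
let $\varphi(u)$ be the value at the vector of positive parts.

The function $\varphi$ is nonnegative and positively homogeneous. It is also
Lipschitz continuous, since the last term of $\varphi_m$ equals
$a_mr\chi(u_m/r)$, where $r=(u_1^2+\dots+u_m^2)^{1/2}$ and
$\chi(s)=sg(s^{-2})$ is Lipschitz on $[0,1]$. Let $\Lambda$ be a Lipschitz
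constant of $\varphi$ for the maximum norm. Choosing $m$ with $u_m$ maximal, and
using $\sum_{j\ge m}a_j\le Na_m$, we obtain
\begin{equation}\label{dom}
\varphi(u)\ge\ip au,\qquad u\in\R^T.
\end{equation}

The number $k_i(u)$ measures how many coordinates carry the residual up to index
$i$. If $u_i$ is close to its initial value $a_i$, the term $\varphi_i$ exceeds
all later terms by a relative margin of order at least $1/(k_i\ln N)$. Using up
this margin by a proportional decrease of $u_1,\dots,u_i$ requires a long move.
The next lemma makes this precise.

\begin{lemma}\label{pot}
Let $u,v\in\Omega$ and $t\in[0,1]$. Suppose that
$u_i\ge(1-\frac1{20N})a_i$, and that $v_j=tu_j$ for all $j\le i$. Then
\begin{equation}\label{potineq}
\varphi(v)\le t\varphi(u)+\frac c2(1-t)^2\sum_{j\le i}u_j^2 .
\end{equation}
In particular, $\varphi(v)=\varphi(u)$ if $t=1$.
\end{lemma}

\begin{proof}
Passing to positive parts, we may assume that $u,v\ge0$. For $m\le i$, we have
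$\varphi_m(v)=t\varphi_m(u)\le t\varphi(u)$. So let $m>i$, and put
\[
\xi=u_i/a_i,\quad s=t\xi,\quad k=k_i(u),\quad k'=1+s^2k,\quad
S=\sum_{j<i}a_ju_j .
\]
Since $v_m\le a_m\le a_i$, we have $k_m(v)\ge k'$ whenever $v_m>0$. Moreover,
$\sum_{j=i}^{m-1}a_j^2\le N(a_i^2-a_m^2)$ and $a_i^2-a_m^2\ge a_i^2/N$. As
$g(k')\ge2N$, it follows that
\[
\varphi_m(v)\le tS+N(a_i^2-a_m^2)+a_m^2g(k')\le tS+a_i^2(g(k')-1).
\]
On the other hand, $t\varphi(u)\ge t\varphi_i(u)=tS+a_i^2sg(k)$. Hence
\begin{equation}\label{diff}
\varphi_m(v)-t\varphi(u)\le a_i^2\big(g(k')-sg(k)-1\big).
\end{equation}

Let $\mu=g(k)-g(k+1)\in[0,2N]$. From $k'\ge s^2(k+1)$ and $\ln N\ge1$ we get
\[
s\big(g(k')-g(k+1)\big)\le4Ns\ln(1/s)\le4N(1-s),
\]
where the middle term is read as zero if $s=0$. Therefore
\[
g(k')-sg(k)=(1-s)g(k')+s\big(g(k')-g(k+1)\big)-s\mu\le10N(1-s)-\mu .
\]
We have $1-s\le1-t+\frac1{20N}$. We also have
$\mu+\frac12\ge\frac{N}{4k\ln N}$. Indeed, if $k+1\le N$, then
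$\mu=\frac{2N}{\ln N}\ln(1+\frac1k)\ge\frac N{k\ln N}$, and otherwise $k>N/2$.
Thus, by the arithmetic--geometric mean inequality,
\[
g(k')-sg(k)-1\le10N(1-t)-\frac N{4k\ln N}\le100\,(N\ln N)\,k(1-t)^2 .
\]
Finally, $a_i^2k=\xi^{-2}\sum_{j\le i}u_j^2\le2\sum_{j\le i}u_j^2$. Together
with \eqref{diff}, this proves \eqref{potineq}. For $t=1$, we may exchange $u$
and $v$, which gives the equality.
\end{proof}

We now build a bifunction that heavily penalizes every move of the revealed
residuals other than a proportional decrease. Put $\eta=1/(20N(T+1))$. For
$u\in\Omega$, let
\[
r_1(u)=0,\qquad r_j(u)=\max_{i<j}\,[u_i]_+/a_i\quad(2\le j\le T).
\]
Let $q_j(u)$ be $-N$ if $r_j(u)\le1-(j+1)\eta$, be $N$ if $r_j(u)\ge1-j\eta$,
and be affine in $r_j(u)$ in between. Then $q_1=-N$. Since $r_j$ is
non-decreasing in $j$, we have the following properties.
\begin{itemize}
\item[(G1)] If $q_j(u)<N$, then $q_i(u)=-N$ for all $i<j$.
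\item[(G2)] If $q_j(u)>-N$, then $u_i\ge(1-\frac1{20N})a_i$ for some $i<j$.
\item[(G3)] If $u_i\ge(1-\eta)a_i$, then $q_j(u)=N$ for all $j>i$.
\end{itemize}
Take the decreasing weights
\[
K_j=2(\Lambda+2cNT)\Big(\frac{4N}{\eta a_T}\Big)^{T-j}.
\]
For $u,v\in\Omega$ and $t\in[0,1]$, define
\begin{align*}
U_j^\pm(u,t)&=t\max\{\pm u_j,\,q_j(u)\}+(1-t)[q_j(u)]_+,\\
D(u,v,t)&=\max_{j,\pm}\,K_j\big[\pm v_j-U_j^\pm(u,t)\big]_+,\\
F(u,v)&=\min_{0\le t\le1}\{t\varphi(u)+D(u,v,t)\}-\varphi(u).
\end{align*}
The index $j$ contributes $K_j|v_j-tu_j|$ to the maximum in $D$ when
$q_j(u)=-N$, and it contributes zero when $q_j(u)=N$.

\begin{lemma}\label{bif}
The function $F$ is continuous on $\Omega\times\Omega$ and convex in its second
variable. For $u,v,w\in\Omega$, the following statements hold.
\begin{itemize}
\item[\rm(i)] $F(u,u)=0$ and $F(u,0)=-\varphi(u)$.
\item[\rm(ii)] $F(u,w)\le F(u,v)+F(v,w)+c\|u-v\|^2$.
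\item[\rm(iii)] If $u_i\ge(1-\eta)a_i$, then $F(u,v)$ depends only on the first
$i$ coordinates of $u$ and $v$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $D$ is continuous, and it is jointly convex in $(v,t)$ because
$U_j^\pm$ is affine in $t$. This gives the continuity and convexity of $F$.
Statement (iii) follows from (G3) and the last assertion of Lemma~\ref{pot}.

Fix $u,v,t$ and write $\Delta=D(u,v,t)$. We first prove that
\begin{equation}\label{desc}
\varphi(v)\le t\varphi(u)+\tfrac12\Delta+c\|u-v\|^2 .
\end{equation}
If $q_j(u)=-N$ for all $j$, put $i=T$. Otherwise, take $i$ from (G2), applied to
the first $j$ with $q_j(u)>-N$. In both cases $q_1(u)=\dots=q_i(u)=-N$. Let
\[
v'=(tu_1,\dots,tu_i,v_{i+1},\dots,v_T)\in\Omega,\qquad
\delta=\|v-v'\|_\infty .
\]
Then $\delta\le\Delta/K_T$ and $\delta\le2N$. Inequality \eqref{potineq} holds
for $v'$, by homogeneity in the first case and by Lemma~\ref{pot} in the second.
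Also,
\[
(1-t)^2\sum_{j\le i}u_j^2=\sum_{j\le i}(u_j-v'_j)^2\le2\|u-v\|^2+4NT\delta .
\]
Hence $\varphi(v)\le\varphi(v')+\Lambda\delta
\le t\varphi(u)+c\|u-v\|^2+(\Lambda+2cNT)\delta$, which gives \eqref{desc}.

Taking $v=u$ in \eqref{desc} shows that $F(u,u)\ge0$. Since
$D(u,u,1)=D(u,0,0)=0$ and $\varphi,D\ge0$, statement (i) follows.

Next we show that
\begin{equation}\label{gate}
q_j(v)-q_j(u)\le\frac{\Delta}{2K_j}\qquad\text{for all } j.
\end{equation}
This is clear if $j=1$ or $q_j(u)=N$. Otherwise, (G1) gives
$v_i\le tu_i+\Delta/K_i\le[u_i]_++\Delta/K_{j-1}$ for all $i<j$. So
$r_j(v)\le r_j(u)+\Delta/(a_TK_{j-1})$. As a function of $r_j$, the quantity
$q_j$ is non-decreasing with slope at most $2N/\eta$. The choice of the weights
now yields \eqref{gate}.

For $s\in[0,1]$, we have the identity
\begin{align*}
U_j^\pm(v,s)-U_j^\pm(u,ts)
={}&s\big(\max\{\pm v_j,q_j(v)\}-U_j^\pm(u,t)\big)\\
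&+(1-s)\big([q_j(v)]_+-[q_j(u)]_+\big).
\end{align*}
The first bracket is at most $\Delta/K_j$, by the definition of $\Delta$, by
\eqref{gate}, and because $U_j^\pm(u,t)\ge q_j(u)$. The second bracket is at
most $\Delta/(2K_j)$ by \eqref{gate}. Consequently,
\begin{equation}\label{comp}
D(u,w,ts)\le D(v,w,s)+\frac{1+s}2\,\Delta .
\end{equation}

Now let $t$ and $s$ attain the minima in $F(u,v)$ and $F(v,w)$, and use $ts$ as
a trial value in $F(u,w)$. By \eqref{comp} and \eqref{desc},
\[
F(u,w)-F(u,v)-F(v,w)
\le(1-s)\big(\varphi(v)-t\varphi(u)-\tfrac12\Delta\big)\le c\|u-v\|^2 .
\]
This proves (ii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th3}
Let $\gamma,c_1>0$ and $c_2\ge0$, and let $N\ge3$ be an integer with
$800N\ln N\le c_1/\gamma$. Let $n\ge1$, let $d$ be sufficiently large in terms
of $N$ and $n$, and put
\[
C=\Big\{x\in\R^d_+:\sum_ix_i\le N\Big\},\qquad x_0=0.
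\]
For every deterministic or randomized method with $n$ queries, there is a
continuous bifunction satisfying {\rm(A1), (A2w), (A3)} and {\rm(A4)} on which,
with probability at least $1/2$,
\[
\|\hat x-x^*\|\ge0.9\,\Big(1-\frac1N\Big)^n\|x_0-x^*\|>0 .
\]
\end{theorem}

\begin{proof}
Take $T=n+N$. For an injection $\sigma$, define $W:C\to\Omega$ by
$(Wx)_j=a_j-x_{\sigma(j)}$, and put
\[
f_\sigma(x,y)=2\gamma F(Wx,Wy)+\gamma\big(\|y\|^2-\|x\|^2\big),
\qquad x,y\in C.
\]
The map $W$ is affine and nonexpansive. By Lemma~\ref{bif}, conditions (A1) and
(A4) hold, and (MLC) holds with the constants $2\gamma c\le c_1$ and $0$.

Let $x^*_{\sigma(j)}=a_j$ for $j\le T$, and let the other coordinates of $x^*$
vanish. Then $x^*\in C$ and $Wx^*=0$. For $x\in C$, we have
$\|x^*\|^2-\|x\|^2=2\ip a{Wx}-\|x-x^*\|^2$. Lemma~\ref{bif}(i) and \eqref{dom}
therefore give
\[
f_\sigma(x,x^*)=-2\gamma\big(\varphi(Wx)-\ip a{Wx}\big)-\gamma\|x-x^*\|^2
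\le-\gamma\|x-x^*\|^2 .
\]
So (A2w) holds.

By Lemma~\ref{bif}(iii), the family $\{f_\sigma\}$ has property (H) with
$\tau=\eta a_T$. Apply Lemma~\ref{hide} with $B=N$. For some $\sigma$, with
probability at least $1/2$,
\[
\|\hat x-x^*\|^2\ge(1-\eta)^2\sum_{j=n+1}^{n+N}a_j^2
=(1-\eta)^2\rho^{2n}\,\frac{1-\rho^{2N}}{1-\rho^2}
\ge(1-\eta)^2(1-e^{-2})\rho^{2n}\|x^*\|^2 .
\]
Since $\eta\le1/300$, the constant on the right exceeds $0.81$.
\end{proof}

\begin{remark}
Suppose that $c_2\le\gamma$ and that $c_1/\gamma$ is large.
Theorem~\ref{th1}(ii) then reaches relative accuracy $\varepsilon\le1/2$ in
$O((c_1/\gamma)\ln(1/\varepsilon))$ queries. By Theorem~\ref{th3}, no inertial
rule, line search or cutting plane scheme can save more than a factor
$O(\ln(c_1/\gamma))$ on the class defined by (A2w), in bounds that do not depend
on the dimension.
\end{remark}

\section{Lower bounds under strong pseudomonotonicity on $C$}\label{full}

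We first record the known bound for variational inequalities in our notation.
The example and the argument are the standard ones, see \cite{NY,ZHZ}.

\begin{lemma}\label{vi}
Let $\kappa=\sqrt{c_1c_2}/\gamma\ge1$, $C=H=\ell^2$ and $x_0=0$. For every
deterministic method with $n$ queries, there is a bifunction satisfying
{\rm(A1), (A2), (A3), (A4)} and {\rm(R)} on which
$\|\hat x-x^*\|\ge e^{-(n+1)/\kappa}\|x_0-x^*\|>0$.
\end{lemma}

\begin{proof}
For an orthonormal sequence $e_1,e_2,\dots$, put $Je_j=e_{j-1}-e_{j+1}$ with
$e_0=0$, and let $J$ vanish on the orthogonal complement. Then $J$ is
skew-adjoint and $\|J\|\le2$. Put $\beta=\sqrt{c_1c_2}/2$,
\[
Ax=\gamma x+\beta Jx-\beta e_1,\qquad f(x,y)=\ip{Ax}{y-x}.
\]
The operator $A$ is $\gamma$-strongly monotone and $2\sqrt{c_1c_2}$-Lipschitz,
so the assumptions hold. The solution is $x^*=\sum_j\omega^je_j$, where
$\omega\in(0,1)$ satisfies $\omega^{-1}-\omega=2/\kappa$. In particular,
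$\omega\ge e^{-1/\kappa}$.

Fix $e_1$. After the $m$th query $x^m$, choose $e_{m+1}$ orthogonal to
$e_1,\dots,e_m$ and $x^1,\dots,x^m$. The answer $Ax^m$ then involves only
$e_1,\dots,e_{m+1}$. Choose the vectors $e_j$, $j\ge n+2$, orthogonal to all
queries and to $\hat x$. Then $\|\hat x-x^*\|\ge\omega^{n+1}\|x^*\|$.
\end{proof}

The next theorem shows that (A2), unlike (R), does not lead to a bound in terms
of $\kappa$ alone. Its example starts from a smoothed maximum of affine
functions, as in \cite{NY,GN}. The additional step is to hide the later affine
pieces from the whole function $f(x,\cdot)$.

\begin{theorem}\label{th4}
Let $n\ge1$, $c_1\ge2\cdot10^4n^3\gamma$ and $c_1c_2\ge2\gamma^2$. Let $d$ be
sufficiently large in terms of $n$, and put $C=\{x\in\R^d_+:\|x\|\le1\}$ and
$x_0=0$. For every deterministic or randomized method with $n$ queries, there is
a continuous bifunction satisfying {\rm(A1), (A2), (A3)} and {\rm(A4)} on which
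$\|\hat x-x^*\|>0.6\,\|x_0-x^*\|$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Put $T=2n$ and $b=50T^{3/2}$, so that $\gamma b^2\le c_1$. For $v\in\R^T$, let
\[
\Psi(v)=\max\Big\{\ip pv-\tfrac12\|p\|^2:\ p\ge0,\ \sum_jp_j=1\Big\}.
\]
The function $\Psi$ is convex, non-decreasing in each coordinate and
$1$-Lipschitz for the maximum norm, and
$\max_jv_j-\frac12\le\Psi(v)\le\max_jv_j$. Its gradient is the maximizer $p$.
This is the projection of $v$ onto the simplex, so the gradient is nonexpansive.
Moreover, $p_j=[v_j-\nu]_+$ for some $\nu\ge\max_iv_i-1$. Call $j$
\emph{inactive} if $v_j\le\max_iv_i-1$. Inactive coordinates have $p_j=0$, and
they may be decreased or deleted without changing $\Psi(v)$.

For an injection $\sigma$, $y\in C$ and $s\in\R$, define
\[
\ell_j(y)=-by_{\sigma(j)}-5j,\qquad \pi_j(s)=b[s+5j-2]_+,
\]
\[
G(y)=\|y\|^2+\Psi(\ell(y)),\qquad G_s(y)=\|y\|^2+\Psi(\ell(y)-\pi(s)).
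\]
Then $G_s(y)\le G(y)$, and $s\mapsto G_s(y)$ is non-increasing and
$b$-Lipschitz. If $G(y)\ge s$ and $\pi_j(s)>0$, then
$\ell_j(y)\le-5j<s-2\le\max_i\ell_i(y)-1$, so $j$ is inactive for $\ell(y)$.
Hence $G_s(y)=G(y)$ whenever $G(y)\ge s$. Put
\[
\Gamma(s,y)=G_s(y)-s+b[G_s(y)-s]_+=
\begin{cases}(1+b)(G(y)-s),&s\le G(y),\\ G_s(y)-s,&s\ge G(y).\end{cases}
\]
The number $\Gamma(s,y)$ has the sign of $G(y)-s$, and the difference quotients
of $\Gamma(\cdot,y)$ lie in $[-(1+b),-1]$. Our bifunction is
\[
f_\sigma(x,y)=\gamma\big(\Gamma(G(x),y)-\|x-y\|^2\big).
\]

\emph{The assumptions hold.} The bifunction is continuous and satisfies (A1). It
is convex in $y$ because $G_s-\|\cdot\|^2$ is convex. If $f_\sigma(x,y)\ge0$,
then $G(y)\ge G(x)$, and so $f_\sigma(y,x)\le-\gamma\|x-y\|^2$. The minimizer
$x^*$ of $G$ on $C$ satisfies (A2w), so it solves (EP) by Remark~\ref{rem1}.
Thus (A2) holds.

To check (A3), let $s=G(x)$ and $s'=G(y)$. If $s'\ge s$, then
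\[
\Gamma(s,z)-\Gamma(s',z)\le(1+b)(s'-s)=\Gamma(s,y).
\]
Suppose that $s'<s$, and let $p=\nabla\Psi(\ell(x))$. As shown above,
$\ip p{\pi(s)}=0$. Therefore
\[
\Psi(\ell(y))\le\ip p{\ell(y)}-\tfrac12\|p\|^2+\tfrac12\|\ell(y)-\ell(x)\|^2
\le\Psi(\ell(y)-\pi(s))+\tfrac{b^2}2\|x-y\|^2 .
\]
It follows that
$\Gamma(s,z)-\Gamma(s',z)\le s'-s\le\Gamma(s,y)+\frac{b^2}2\|x-y\|^2$. In both
cases,
\begin{align*}
f_\sigma(x,z)-f_\sigma(x,y)-f_\sigma(y,z)
&\le\frac{c_1}2\|x-y\|^2+2\gamma\|x-y\|\|y-z\|\\
&\le c_1\|x-y\|^2+\frac{2\gamma^2}{c_1}\|y-z\|^2 ,
\end{align*}
and $2\gamma^2/c_1\le c_2$.

\emph{Property {\rm(H)} holds with $\tau=1/b$.} Let $x_{\sigma(i)}\le1/b$. Then
$\ell_i(x)\ge-5i-1$, so all $j>i$ are inactive for $\ell(x)$. Hence $s=G(x)$ is
determined by $x$ and $\sigma(1),\dots,\sigma(i)$, and
$-5i-\frac32\le s\le-4$. This gives $\pi_1(s)=0$ and $\pi_j(s)\ge b$ for $j>i$.
For every $y\in C$ and $j>i$, we obtain
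\[
\ell_j(y)-\pi_j(s)\le-10-b\le\ell_1(y)-\pi_1(s)-1 .
\]
These coordinates are inactive, so $G_s$ does not depend on $\sigma(j)$ for
$j>i$. This proves (H).

\emph{The solution is far from the output.} Compare $x^*$ with the point that
has the value $T^{-1/2}$ in the coordinates $\sigma(1),\dots,\sigma(T)$ and zero
elsewhere. For each $j$,
\[
-bx^*_{\sigma(j)}-5T-\tfrac12\le G(x^*)\le-bT^{-1/2}-4 .
\]
Hence $x^*_{\sigma(j)}\ge T^{-1/2}-5T/b=0.9\,T^{-1/2}$. Also
$\tau\le0.02\,T^{-1/2}$. By Lemma~\ref{hide}, for some $\sigma$ and with
probability at least $1/2$, we have $\|\hat x-x^*\|^2\ge0.88^2/2>0.36$. As
$\|x^*\|\le1$, the theorem follows.
\end{proof}

We now collect the bounds. Let $\mathcal N_w(\varepsilon)$ be the least $n$ for
which some deterministic method with $n$ queries guarantees
$\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ for all $H$, $C$, $x_0$ and all $f$
satisfying (A1), (A2w), (A3) and (A4). Define $\mathcal N_s(\varepsilon)$ in the
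same way with (A2) in place of (A2w), and $\mathcal N_r(\varepsilon)$ with both
(A2) and (R). Then $\mathcal N_r\le\mathcal N_s\le\mathcal N_w$. Below,
$\lesssim$ and $\asymp$ hide absolute constants only.

\begin{corollary}
Let $\kappa_1=c_1/\gamma$, $\kappa=\sqrt{c_1c_2}/\gamma$ and
$0<\varepsilon\le1/2$.
\begin{itemize}
\item[\rm(i)] If $\kappa+\kappa_1\ge3\cdot10^4$, then
\[
\Big(\kappa+\frac{\kappa_1}{\ln(e+\kappa_1)}\Big)\ln\frac1\varepsilon
\ \lesssim\ \mathcal N_w(\varepsilon)\ \lesssim\
(\kappa+\kappa_1)\ln\frac1\varepsilon .
\]
\item[\rm(ii)] If $\kappa\ge3$, then
$\mathcal N_r(\varepsilon)\asymp\kappa\ln(1/\varepsilon)$. If in addition
$c_1\le c_2$, the same holds for $\mathcal N_s$ and $\mathcal N_w$.
\item[\rm(iii)] If $\kappa\ge\sqrt2$ and $\kappa_1\ge2\cdot10^4$, then
$\kappa_1^{1/3}\lesssim\mathcal N_s(1/2)\lesssim\kappa+\kappa_1$.
\end{itemize}
\end{corollary}

\begin{proof}
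All upper bounds follow from Theorem~\ref{th2}. For $\kappa\ge3$, Lemma~\ref{vi}
gives $\mathcal N_r(\varepsilon)\ge\kappa\ln(1/\varepsilon)-1
\ge\frac\kappa2\ln(1/\varepsilon)$. This proves (ii), and it proves (i) when
$\kappa\ge\kappa_1$.

In the remaining case of (i), the largest $N$ allowed in Theorem~\ref{th3} is at
least $3$ and has order $\kappa_1/\ln\kappa_1$. That theorem gives
\[
\mathcal N_w(\varepsilon)\ge(N-1)\ln(0.9/\varepsilon)
\ge0.8\,(N-1)\ln(1/\varepsilon).
\]
The term $\kappa$ is supplied by Lemma~\ref{vi} if $\kappa\ge3$, and it is
absorbed otherwise. Finally, (iii) follows from Theorem~\ref{th4} with the
largest admissible $n$.
\end{proof}

\section{Conclusions}

For ill-conditioned bifunctions that satisfy Mastroeni's condition and are
strongly pseudomonotone with respect to the solution, we have determined the
deterministic query complexity up to a factor $O(\ln(e+c_1/\gamma))$. The
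restriction $\gamma>c_2$ is not needed for the inertial regularized algorithm.
In contrast, the linear dependence on $c_1/\gamma$ cannot be improved beyond
that factor by any method, even for $c_2=0$. For monotone or smooth bifunctions
with $\sqrt{c_1c_2}\ge3\gamma$, the exact order is
$(\sqrt{c_1c_2}/\gamma)\ln(1/\varepsilon)$.

Two questions remain open. We do not know whether the logarithm in
Theorem~\ref{th3} can be removed. For nonsmooth bifunctions that are strongly
pseudomonotone on all of $C$, with $c_1c_2$ of order $\gamma^2$ and at least
$2\gamma^2$, our bounds place the exponent of $c_1/\gamma$ only between $1/3$
and $1$.

\end{document}
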